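# On the Exact Price of Privacy in Error Exponents

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Han, Jiang and Gao showed that, given a public witness bound, pure differential privacy (DP) keeps a fraction $\Omega(\min\{1,\varepsilon\})$ of the error exponent of language generation. Their constant depends on the instance. We determine the worst-case price exactly, for all decision problems with finitely many answers. If a problem has Helly number $h$ and non-private exponent $E$, then a black-box reduction gives an $\varepsilon$-DP algorithm with exponent
$$\Phi=\max_{0\le\beta\le\varepsilon}\ \frac{\varepsilon}{\varepsilon+(h-1)\beta}\,\log\frac1{1-(1-e^{-\beta})(1-e^{-E})}.$$
No larger exponent can be guaranteed, for identification or for generation. For $E\le1$, the fraction kept is $\Theta(\min\{1,\varepsilon/h\})$. It can be arbitrarily small even when $\varepsilon$, two languages and a public bound are fixed. We also find the exact price of $(\varepsilon,e^{-\gamma n})$-DP. For rules that abstain instead of erring, the price is exactly that of deleting each sample with probability $e^{-\varepsilon/h}$.

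**Keywords:** differential privacy, language generation, language identification, error exponents, Helly number

## 1 Introduction

When the error of a learner decays as $e^{-En}$, the exponent $E$ determines how many samples high confidence requires. Differential privacy (Dwork et al., 2006) can lower this exponent. This paper computes how far.

Language learning has two basic tasks: identification (Gold, 1967) and generation (Kleinberg and Mullainathan, 2024). We use the statistical model of Kalavasis et al. (2025), in the agnostic form of Høgsgaard and Pabbaraju (2026). The learner knows a collection $\mathcal C$ of languages in a countable universe $\mathcal U=\{u_1,u_2,\dots\}$ and sees $S\sim\mathcal D^n$.

- **Identification.** Choose a language of $\mathcal C$ with the largest $\mathcal D$-mass. The error is the expected shortfall in mass.
- **Generation.** Produce a string of $\operatorname{supp}(\mathcal D)\setminus S$. The error is the probability of failure.

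Li, Han, Jiang and Gao (2026), cited below as [LHJG], study both tasks under privacy. Write $\theta_\varepsilon=1-e^{-\varepsilon}$. Their two-point lower bound suggests that pure DP acts like keeping each sample with probability $\theta_\varepsilon$. With a public witness bound, their generator matches this up to instance-dependent constants in the exponent. This leaves a question:

> *How much of a non-private exponent can a private learner always keep?*

### 1.1 Main results

The answer depends on the *Helly number* $h$. This is the largest size of a minimal set of distributions with no common correct answer. Table 1 lists the exponents.

| Setting | Non-private | Private, best guarantee |
|---|---|---|
| Helly number $h$, pure DP | $E$ | $\Phi$ |
| Helly number $h$, $\delta=e^{-\gamma n}$ | $E$ | $\Phi_\gamma$, see (2) |
| Public witness bound | $-\log(1-\tau(\mathcal D))$ | $-\log(1-\theta_{\varepsilon/k}\,\tau(\mathcal D))$ |
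| The pair of [LHJG, Example 5.5] | $\log(4/3)$ | $-\log(1-\theta_{\varepsilon/2}/4)$ |

**Table 1.** Error exponents. Section 4 defines $\tau(\mathcal D)$, $k$, and the non-private rule of the third row. That row is sharp for finite collections with finite pairwise intersections.

- **A reduction (Section 3).** Any rule for a problem with finitely many answers can be made private, with an explicit error bound at every $n$. This gives the exponents $\Phi$ and $\Phi_\gamma$.
- **Certifying rules (Section 4).** If a rule may abstain but never errs, then thinning with retention $\theta_{\varepsilon/h}$ pays for privacy at all distributions at once.
- **Lower bounds (Section 5).** Both results are optimal for every $h\ge2$ and every $\varepsilon$. In the worst case, identification and generation pay the same price. The constant in the factor $\min\{1,\varepsilon\}$ cannot depend only on the collection and the witness bound.

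**Old and new ingredients.** The model and the thinning picture come from the papers above. Selecting an answer by its distance from the sample is the inverse sensitivity method (Asi and Duchi, 2020). Group privacy and the method of types are standard. The new parts are the exact formulas, the reduction that attains them, a cap that removes the factor $2$ of the exponential mechanism, and the extremal family of Theorem 5.2.

**Why the Helly number appears.** A non-private learner is confused when $h$ distributions can all produce the same sample. A private learner is already confused when each of them can come within $d$ changes of that sample. The $h$ sets of changed entries may be disjoint, so up to $hd$ entries must be deleted before the samples agree. One change is therefore worth $h$ deletions.

### 1.2 Related work

**Private generation.** In the online model, Mehrotra et al. (2026) show that $k$ languages can force $\Omega(k/\varepsilon)$ extra samples for uniform generation. Wang and Ye (2026) prove a lower bound for private uniform generation that involves the finite-intersection Helly number. That parameter is thus already known to matter for private generation. Their results concern sample sizes for adversarial inputs, and ours concern exact exponents for i.i.d. inputs.

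**Black-box privatization.** Subsample-and-aggregate is due to Nissim et al. (2007). Linder et al. (2025) and Steinke and Steinke (2025) privatize real-valued statistics by evaluating them on subsets. We share their idea that a subset can avoid all changed entries. Hopkins et al. (2023) and Asi et al. (2023) convert robustness into privacy. We need a conversion that loses nothing in the exponent.

**Private testing.** Canonne et al. (2019) find the sample complexity of simple tests up to constants. Jacobsen et al. (2026) find optimal rates for private e-values by passing through an intermediate distribution, paying KL divergence on one side and $\varepsilon$ times total variation on the other. Theorem 5.2 uses the same two costs.

## 2 Setup and three lemmas

**Decision problems.** A *problem* consists of a family $\mathcal P$ of distributions on $\mathcal U$, a finite set $\mathcal R$ of answers, and a nonempty set of *good* answers for each $\mathcal D\in\mathcal P$. An algorithm errs if its output is not good. A *conflict* is a subfamily with no common good answer. Throughout, $h\ge2$ is an integer such that every conflict contains a conflict with at most $h$ members.

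**Privacy and exponents.** Write $d_{\rm H}$ for Hamming distance and $a_+=\max\{a,0\}$. An algorithm is $(\varepsilon,\delta)$-DP if $\Pr[\mathcal A(S)\in O]\le e^\varepsilon\Pr[\mathcal A(S')\in O]+\delta$ for all $O$ whenever $d_{\rm H}(S,S')=1$. It is $\varepsilon$-DP if $\delta=0$. We fix $\varepsilon\in(0,\infty)$.

The *exponent* of an algorithm is $\liminf_n-\frac1n\log\sup_{\mathcal D\in\mathcal P}(\text{error at }\mathcal D)$. The exponent of a problem, under a given privacy constraint, is the supremum over the allowed algorithms.

Identification with finite $\mathcal C$ and finite $\mathcal P$ is a problem in this sense, because its error is within constant factors of the probability of a suboptimal output. Generation is one too.

**Proposition 2.1 (Generation as a decision problem).** *Let $\mathcal P$ be a finite family with infinite supports. Take as answers the infinite intersections of supports, and call an answer good for $\mathcal D$ if it lies in $\operatorname{supp}(\mathcal D)$.*

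*(a) An algorithm for this problem gives a generator with the same privacy and at most $e^{-n^2}$ additional error.*

*(b) A generator gives a non-private algorithm for this problem with at least the same exponent.*

Appendix A has the proof. The conflicts here are the subfamilies whose supports have finite intersection.

The first lemma turns Hamming balls into a private algorithm. Assign a radius $\rho_{\mathcal D}(S)\in\mathbb R\cup\{\infty\}$ to each $\mathcal D\in\mathcal P$ and $S\in\mathcal U^n$. Call the radii *compatible* if there is no conflict $\mathcal D_1,\dots,\mathcal D_\ell$ with $\ell\le h$ and samples $S,S_1,\dots,S_\ell$ such that $d_{\rm H}(S,S_j)<\rho_{\mathcal D_j}(S_j)$ for all $j$. Put
$$K=(3|\mathcal R|e^\varepsilon)^3,\qquad C_0=|\mathcal R|K.$$

**Lemma 2.2 (Selection at the full rate).** *Let the radii be compatible.*

*(a) Some $\varepsilon$-DP algorithm errs for $\mathcal D$ on input $S$ with probability at most $C_0e^{-\varepsilon\rho_{\mathcal D}(S)}$, for all $\mathcal D$ and $S$.*

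*(b) Let $T>0$ and $\delta=(1+e^\varepsilon)C_0e^{-\varepsilon T}$. Some $(\varepsilon,\delta)$-DP algorithm obeys the same bound and never errs when $\rho_{\mathcal D}(S)\ge T$.*

*Proof.* (a) Fix $S$, and consider all $\mathcal D$ such that $d_{\rm H}(S,S')<\rho_{\mathcal D}(S')$ for some $S'$. By compatibility and the choice of $h$, they have a common good answer $a(S)$. For $y$ in the range of $a$, let $d_y(S)$ be the distance from $S$ to $a^{-1}(y)$. If $y$ is not good for $\mathcal D$, then $d_y(S)\ge\rho_{\mathcal D}(S)$.

Output $y$ with probability
$$\pi_y(S)=\min\bigl\{\lambda(S)\,e^{-\varepsilon d_y(S)/4},\ Ke^{-\varepsilon d_y(S)}\bigr\},$$
where $\lambda(S)\in(0,1]$ makes the sum equal to $1$. Such a value exists by continuity, because $d_{a(S)}(S)=0$. The second term of the minimum gives the error bound.

For privacy, it suffices to show that $\lambda(S')\le e^{3\varepsilon/4}\lambda(S)$ for all neighbors. Then both terms of the minimum change by a factor of at most $e^\varepsilon$.

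Call $y$ *capped* if its second term is the smaller one at $S'$. In that case $e^{-3\varepsilon d_y(S')/4}\le1/K$, so $\pi_y(S')\le K^{-1/3}$. The capped answers therefore have total probability $c\le e^{-\varepsilon}/3$ at $S'$.

Suppose that $\lambda(S')>e^{3\varepsilon/4}\lambda(S)$, and put $z=e^{\varepsilon/2}$. An uncapped answer has $\pi_y(S)<\pi_y(S')/z$, and a capped one has $\pi_y(S)\le z^2\pi_y(S')$. Summing gives $1<(1-c)/z+cz^2$. This means $c>1/(1+z+z^2)\ge e^{-\varepsilon}/3$, a contradiction.

(b) Replace any output $y$ with $d_y(S)\ge T$ by $a(S)$. This moves each output law by at most $C_0e^{-\varepsilon T}$ in total variation, which gives $(\varepsilon,\delta)$-DP. If $\rho_{\mathcal D}(S)>0$, then $a(S)$ is good and the error does not increase. Otherwise the bound is trivial. If $\rho_{\mathcal D}(S)\ge T$, every bad output is replaced. ∎

The second lemma supplies compatible radii. Let $\mathcal A$ be any rule, defined on samples of all lengths. Let $S^\beta$ be $S$ with each entry deleted independently with probability $e^{-\beta}$. Write $r_{\mathcal D}(S)$ for the probability that $\mathcal A(S^\beta)$ is not good for $\mathcal D$.

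**Lemma 2.3 (Thinning).** *Let $d_j=d_{\rm H}(S,S_j)$ for $j\le\ell$. The thinned samples $S_j^\beta$ can be coupled to be all equal with probability at least $e^{-\beta\sum_jd_j}$. Hence every conflict $\mathcal D_1,\dots,\mathcal D_\ell$ satisfies*
$$\sum_j r_{\mathcal D_j}(S_j)\ge e^{-\beta\sum_jd_j}.$$

*Proof.* Delete the same positions from every sample. The samples disagree in at most $\sum_jd_j$ positions, and all of these are deleted with at least the stated probability. If the runs of $\mathcal A$ share their coins, they then have a common output. It is bad for some $\mathcal D_j$. ∎

The third lemma is group privacy in the form that we need. A random permutation of the input changes neither privacy nor error, so in lower bounds we assume that the algorithm is symmetric. Let $d(S,S')$ be the Hamming distance after the best reordering.

**Lemma 2.4 (Private $h$-point inequality).** *Let $\mathcal A$ be symmetric and $(\varepsilon,\delta)$-DP, and let $O_1,\dots,O_h$ cover its outputs. For every $S$ there is $j$ such that every $S'$ satisfies*
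$$\Pr[\mathcal A(S')\in O_j]\ge\tfrac1h\,e^{-\varepsilon d(S,S')}-n\delta.$$

*Proof.* Choose $j$ with $\Pr[\mathcal A(S)\in O_j]\ge1/h$. Each changed entry takes a probability $q$ to at least $e^{-\varepsilon}q-\delta$. ∎

## 3 Private versions of arbitrary rules

Let $\chi(\beta)=(h-1)\beta+(\beta-\varepsilon)_+$.

**Theorem 3.1 (Reduction).** *Fix $n$, a rule $\mathcal A$, and $\beta,T>0$. Let $\alpha_{\mathcal D}$ be the error of $\mathcal A(S^\beta)$ for $S\sim\mathcal D^n$.*

*(a) Some $\varepsilon$-DP algorithm has error at most $C_0\bigl(e^{-\varepsilon T}+he^{\chi(\beta)T}\alpha_{\mathcal D}\bigr)$ at every $\mathcal D\in\mathcal P$.*

*(b) For $\delta=(1+e^\varepsilon)C_0e^{-\varepsilon T}$, some $(\varepsilon,\delta)$-DP algorithm has error at most $C_0he^{\chi(\beta)T}\alpha_{\mathcal D}$ at every $\mathcal D\in\mathcal P$.*

*Proof.* Define the radii by
$$e^{-\varepsilon\rho_{\mathcal D}(S)}=\max\bigl\{e^{-\varepsilon T},\ he^{\chi(\beta)T}r_{\mathcal D}(S)\bigr\}.$$
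Suppose that a conflict violates compatibility, with distances $d_j=d_{\rm H}(S,S_j)$. Then every $j$ satisfies
$$d_j<T\qquad\text{and}\qquad he^{\chi(\beta)T}r_{\mathcal D_j}(S_j)<e^{-\varepsilon d_j}.$$
By Lemma 2.3, some $i$ has $h\,r_{\mathcal D_i}(S_i)\ge e^{-\beta d_i-(h-1)\beta T}$. Together these give $(\beta-\varepsilon)_+T<(\beta-\varepsilon)d_i$, which is impossible for $0\le d_i<T$.

So the radii are compatible. Apply Lemma 2.2 and average over $S$. In part (b), a sample contributes no error when the first term attains the maximum. ∎

Now fix $E\in(0,\infty)$ and put
$$\mu=1-e^{-E},\qquad\psi(\beta)=-\log(1-\mu\theta_\beta),\qquad\Psi(t)=\sup_{\beta\ge0}\{\psi(\beta)-t\chi(\beta)\}.$$
The function $\psi$ is concave with $\psi(0)=0$, so $\psi(\beta)/\beta$ does not increase. For $\beta\ge\varepsilon$ we have $\varepsilon+\chi(\beta)=h\beta$. Therefore the number $\Phi$ of the abstract satisfies
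$$\Phi=\max_{\beta\ge0}\frac{\varepsilon\psi(\beta)}{\varepsilon+\chi(\beta)},\qquad\text{and so}\qquad\Psi(\Phi/\varepsilon)=\Phi.\tag{1}$$
The function $\Psi$ is nonincreasing and convex, and hence continuous on $(0,\infty)$. For $\gamma\in(0,\infty]$, define
$$\Phi_\gamma=\Psi\bigl(\min\{\gamma,\Phi\}/\varepsilon\bigr).\tag{2}$$
The value $\gamma=\infty$ stands for pure DP. By (1), $\Phi_\gamma=\Phi$ for all $\gamma\ge\Phi$.

**Corollary 3.2 (Private exponents).** *If the non-private exponent of a problem is at least $E$, then its $(\varepsilon,e^{-\gamma n})$-DP exponent is at least $\Phi_\gamma$.*

*Proof.* Suppose first that some rule has error $O(e^{-Em})$ on $m$ samples. The length of $S^\beta$ is binomial with parameters $n$ and $\theta_\beta$, so $\alpha_{\mathcal D}=O(e^{-n\psi(\beta)})$.

Theorem 3.1(a) with $T=n\psi(\beta)/(\varepsilon+\chi(\beta))$ gives the exponent $\varepsilon\psi(\beta)/(\varepsilon+\chi(\beta))$. Part (b) with $T=\gamma n/\varepsilon+O(1)$ gives $\psi(\beta)-\gamma\chi(\beta)/\varepsilon$. Take the supremum over $\beta$. In general, apply this to each $E'<E$ and let $E'$ increase to $E$. ∎

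For example, testing between two distributions has $h=2$, and $E$ is their Chernoff information. If $\mathcal P$ is finite and the good answers form convex sets in $\mathbb R^d$, then Helly's theorem allows $h=d+1$.

**Remark 3.3 (Reading the formula).** The choice $\beta=\min\{1,\varepsilon/h\}$ and the bound $\psi(\beta)\le\mu\beta$ give
$$0.3\,\mu\min\{1,\varepsilon/h\}\le\Phi\le\min\{E,\ \mu\varepsilon/h\}.\tag{3}$$
For fixed $h$ and $E$, the ratio in (1) falls short of $E$ by $\Theta(e^{-\beta}+\beta/\varepsilon)$ when $\beta\le\varepsilon$. So $E-\Phi=\Theta(\log\varepsilon/\varepsilon)$ as $\varepsilon\to\infty$. Thinning alone would predict an exponentially small loss.

## 4 Private generation with a public witness bound

A rule is *certifying* if, for every $\mathcal D\in\mathcal P$ and every sample with entries in $\operatorname{supp}(\mathcal D)$, it either abstains or outputs a good answer.

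**Theorem 4.1 (Privacy as thinning).** *Let $\mathcal A$ be certifying. For every $n$, some $\varepsilon$-DP algorithm has error at most*
$$C_0\Pr_{S\sim\mathcal D^n}\bigl[\mathcal A(S^{\varepsilon/h})\text{ abstains}\bigr]\qquad\text{at every }\mathcal D\in\mathcal P.$$

*Proof.* Let $b(S)$ be the probability that $\mathcal A(S^{\varepsilon/h})$ abstains. Define $e^{-\varepsilon\rho_{\mathcal D}(S)}=b(S)$ if all entries of $S$ lie in $\operatorname{supp}(\mathcal D)$, and set $\rho_{\mathcal D}(S)=0$ otherwise.

Suppose that a conflict violates compatibility. Its radii are positive, so each $S_j$ lies in the support of $\mathcal D_j$. When the thinned samples of Lemma 2.3 are equal, the rule must abstain, because any answer would be good for the whole conflict. For the index $i$ with the largest distance $d_i$, this gives
$$b(S_i)\ge e^{-(\varepsilon/h)\sum_jd_j}\ge e^{-\varepsilon d_i}.$$
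Hence $\rho_{\mathcal D_i}(S_i)\le d_i$, a contradiction. Lemma 2.2(a) finishes the proof. ∎

We apply this in the setting of [LHJG, Theorem 4.4]. All languages are infinite, and $\mathcal U_W=\{u_1,\dots,u_W\}$. A distribution has *witness bound* $W$ if some language lies in its support and every language that does not has a string of $\mathcal U_W$ outside the support.

The *trace* of $L$ is $L\cap\mathcal U_W$. We assume that all traces are nonempty, since a language with an empty trace always lies in the support. A *transversal* is a subset of $\mathcal U_W$ that meets every trace. Let $k\le W$ be the largest size of an inclusion-minimal transversal, and let
$$\tau(\mathcal D)=\min\{\mathcal D(B):B\text{ is a transversal}\}.$$

The natural non-private rule selects a language whose whole trace has appeared, and abstains if there is none. It abstains exactly when the sample misses some transversal entirely. So its error is $\Theta((1-\tau(\mathcal D))^n)$.

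**Corollary 4.2.** *Let $k\ge2$. Some $\varepsilon$-DP generator has error $O\bigl((1-\theta_{\varepsilon/k}\tau(\mathcal D))^n\bigr)$ at every $\mathcal D$ with witness bound $W$. The constant depends only on $W$ and $\varepsilon$.*

*Proof.* Take one language for each trace as the answers. An answer lies in the support exactly when its trace does, so the rule above is certifying.

In a conflict, the strings of $\mathcal U_W$ that some member omits from its support form a transversal. Pass to a minimal transversal, and keep one omitting member for each of its strings. These members still conflict, so we may take $h=k$.

The thinned rule abstains with probability at most $2^W(1-\theta_{\varepsilon/k}\tau(\mathcal D))^n$. Apply Theorem 4.1 and the output step of Proposition 2.1(a). ∎

The bound of [LHJG] uses the smallest mass in the trace of one target language. That mass is at most $\tau(\mathcal D)$, but their bound has no factor $k$, so the two bounds are incomparable. Ours measures the loss against the non-private rule.

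## 5 Lower bounds

Both constructions use the same supports. The first is asymmetric and matches Corollary 3.2. The second is symmetric and matches Theorem 4.1.

**Definition 5.1 (Intersecting conflict).** Sets $X_1,\dots,X_h\subseteq\mathcal U$ form an *intersecting conflict* if $F=\bigcap_jX_j$ is finite and nonempty, while any $h-1$ of them have infinite intersection. A *marker* $s_i$ is a string that lies in $X_j$ exactly when $j\ne i$.

Markers always exist. Let $P$ be uniform on $F$, and let $O_j=\mathcal U\setminus(X_j\setminus F)$. The sets $O_j$ cover $\mathcal U$. If the support is $X_j$ and the sample contains $F$, then every output in $O_j$ is a failure.

**Theorem 5.2 (The formula is exact).** *Fix an intersecting conflict, $E\in(0,\infty)$, $\gamma\in(0,\infty]$ and $\zeta>0$. There are distributions $\mathcal D_1,\dots,\mathcal D_h$ with supports $X_1,\dots,X_h$ on which generation has non-private exponent at least $E$ and $(\varepsilon,e^{-\gamma n})$-DP exponent at most $\Phi_\gamma+\zeta$.*

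*Proof.* Fix $0<t<\min\{\gamma,\Phi\}/\varepsilon$. Then $\varepsilon t<\Phi\le\Psi(t)$.

*The parameters.* The supremum $\Psi(t)$ is positive, $\psi$ is bounded, and $\chi$ is unbounded. So the supremum is attained at some $\beta>0$. Put
$$\sigma=\psi'(\beta)=\frac{\mu e^{-\beta}}{1-\mu\theta_\beta}\in(0,1).$$
By optimality, $\sigma=(h-1)t+x$ for some $x\in[0,t]$, where $x=0$ if $\beta<\varepsilon$ and $x=t$ if $\beta>\varepsilon$. Direct substitution shows that the binary KL divergence is $\mathrm{kl}(\sigma\|\mu)=\psi(\beta)-\beta\sigma$. Therefore
$$\mathrm{kl}(\sigma\|\mu)+\varepsilon x=\psi(\beta)-t\chi(\beta)=\Psi(t).\tag{4}$$

*The distributions.* Let $R$ be uniform on the markers $s_2,\dots,s_h$, and put
$$Q=(1-(h-1)t)P+(h-1)tR,\qquad Q_1=(1-\sigma)P+\sigma R,\qquad\mathcal D_1^0=(1-\mu)P+\mu R.$$
For $j\ge2$, obtain $Q_j$ from $Q$ by moving the mass $t$ of $s_j$ to $P$, and put $\mathcal D_j^0=Q_j$. Finally, let $\mathcal D_j=(1-\eta)\mathcal D_j^0+\eta R_j$, where $\eta\in(0,1)$ and $R_j$ has support $X_j\setminus F$. Then $\mathcal D_j$ has support $X_j$.

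*Without privacy.* If the sample contains a string outside $F$, then it rules out some $\mathcal D_j$. In that case, output a new string of $\bigcap_{i\ne j}X_i$. Otherwise output a new string of $\bigcap_{i\ne1}X_i$. This generator fails only under $\mathcal D_1$, with probability at most $\mathcal D_1(F)^n\le e^{-En}$.

*With privacy.* Choose samples $S,S_1,\dots,S_h$ of size $n$ whose empirical distributions tend to $Q,Q_1,\dots,Q_h$ and, for large $n$, have the same supports as their limits. In particular, they contain $F$. We have
$$d(S,S_1)=xn+o(n),\qquad d(S,S_j)=tn+o(n)\quad(j\ge2).$$
By Lemma 2.4, for some $j$ the generator fails for $\mathcal D_j$ on $S_j$ with probability at least $e^{-\varepsilon d(S,S_j)-o(n)}$. The term $ne^{-\gamma n}$ is negligible because $\varepsilon x\le\varepsilon t<\gamma$.

By Stirling's formula, a sample from $\mathcal D_j$ is a reordering of $S_j$ with probability at least
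$$(1-\eta)^n\,e^{-n\,\mathrm{KL}(Q_j\|\mathcal D_j^0)-o(n)}.$$
The divergence is $\mathrm{kl}(\sigma\|\mu)$ for $j=1$ and zero otherwise. By (4), the exponent is at most
$$\max\{\Psi(t),\varepsilon t\}-\log(1-\eta)=\Psi(t)-\log(1-\eta).$$
Take $t$ close to its upper limit and $\eta$ close to $0$. ∎

With Proposition 2.1 and Corollary 3.2, this shows that $\Phi_\gamma$ is the exact worst-case exponent for generation. For every $\gamma>0$ it is less than $E$, and it tends to $E$ as $\gamma\to0$.

**Corollary 5.3 (Identification pays the same price).** *For every $h\ge2$, the conclusion of Theorem 5.2 also holds for identification, on some $h$ distributions and $h$ languages.*

*Proof.* Take distinct strings $s_0,s_2,\dots,s_h,z_1,\dots,z_h$, and let $L_j=\mathcal U\setminus\{z_j\}$. Repeat the construction with $P$ the point mass on $s_0$ and $R_j$ the point mass on $z_j$. Under $\mathcal D_j$, the only suboptimal language is $L_j$, and its shortfall is $\eta$.

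Every string other than $s_0$ rules out some $\mathcal D_j$. A non-private learner that sees one outputs that $L_j$, and otherwise it outputs $L_1$. Its error is at most $e^{-En}$. For the private bound, use $O_j=\{L_j\}$. ∎

This is consistent with the result of [LHJG] that privacy is free for identification, which concerns rates $e^{-o(n)}$. Their constants for generation depend on the distribution. The next corollary shows that this dependence is necessary.

**Corollary 5.4 (No uniform constant for two languages).** *Let $u_i=i$, $L=\{1\}\cup\{3i:i\ge1\}$ and $L'=\{1\}\cup\{3i+1:i\ge1\}$. For every $h\ge2$, there are $h$ distributions with witness bound $4$ for $\{L,L'\}$ on which pure DP keeps at most a fraction $\varepsilon/h$ of the optimal generation exponent.*

*Proof.* Partition $L'\setminus\{1,4\}$ into infinite sets $A_2,\dots,A_h$. Put $X_1=L'$, and put $X_j=L\cup\bigcup_{i\ne j}A_i$ for $j\ge2$. The full intersection is $\{1\}$. Without $X_1$ it is $L$, and without any other $X_j$ it contains $A_j$. So this is an intersecting conflict.

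The string $3$ is a witness for $X_1$, and $4$ is a witness for the others. Apply Theorem 5.2 with $\zeta=(E-\mu)\varepsilon/h>0$, and use (3). ∎

We turn to the symmetric construction.

**Theorem 5.5 (The thinning rate is exact).** *Fix an intersecting conflict with markers $s_i$, and let $p\in(0,1)$. Let $\mathcal D_j=(1-p)P+pR_j$, where $R_j$ has support $X_j\setminus F$ and $R_j(s_i)\ge1/h$ for all $i\ne j$. The minimax error of $\varepsilon$-DP generation on this family is*
$$\Theta\bigl((1-\theta_{\varepsilon/h}\,p)^n\bigr).$$

*Proof.* *Upper bound.* Abstain if every entry lies in $F$. Otherwise some $\mathcal D_j$ is ruled out, and we answer $\bigcap_{i\ne j}X_i$. This rule is certifying. Apply Theorem 4.1 and Proposition 2.1(a).

*Lower bound.* Draw $N\sim\mathrm{Bin}(n,p)$ and a common part of $n-N$ strings from $P$. Complete the common part to $S_j\sim\mathcal D_j^n$ with $N$ draws from $R_j$. Also complete it to a sample $S$ with $N$ markers, divided as evenly as possible among $s_1,\dots,s_h$.

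Suppose that $S_j$ has at least $\lceil N/h\rceil$ copies of each $s_i$ with $i\ne j$. Then it lacks only the copies of $s_j$ in $S$, so $d(S,S_j)\le\lceil N/h\rceil$. These $h-1$ counts dominate $h-1$ coordinates of a uniform multinomial on $h$ cells. By the central limit theorem, the event has probability at least some $c>0$ for all $N\ge N_0$.

Let $\mathcal G$ be the event that $N\ge N_0$ and the common part contains $F$. Condition on $N$ and the common part, and apply Lemma 2.4. The sum of the $h$ errors is at least
$$\frac{c\,e^{-\varepsilon}}h\,\mathbb E\bigl[e^{-\varepsilon N/h}\mathbf 1_{\mathcal G}\bigr]=\frac{c\,e^{-\varepsilon}}h\,(1-\theta_{\varepsilon/h}p)^n\,\widetilde{\Pr}[\mathcal G].$$
Here $\widetilde{\Pr}$ is the law tilted by $e^{-\varepsilon N/h}$. Under it, $N$ is binomial with a fixed parameter in $(0,1)$, so $\widetilde{\Pr}[\mathcal G]\to1$. ∎

**Example 5.6 (Closing the gap).** The pair of [LHJG, Example 5.5] satisfies Theorem 5.5 with $h=2$ and $p=1/4$. That paper places its exponent between $\min\{1/64,\varepsilon/32\}$ and $-\log(1-\theta_\varepsilon/4)$. Neither bound is tight: the optimal error is
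$$\Theta\bigl((\tfrac34+\tfrac14e^{-\varepsilon/2})^n\bigr).$$

**Corollary 5.7.** *Let $\mathcal C$ be finite with finite pairwise intersections, and let $k\ge2$. Then $\theta_{\varepsilon/k}$ in Corollary 4.2 cannot be replaced by a larger number, even if the implicit constant may depend on $\mathcal D$.*

*Proof.* Let $B=\{s_1,\dots,s_k\}$ be a minimal transversal, and put
$$X_j=(\mathcal U_{W+1}\setminus\{s_j\})\cup\bigcup\{L\in\mathcal C:s_j\notin L\}.$$
By minimality, for each $i$ some language meets $B$ only in $s_i$. It lies in every $X_j$ with $j\ne i$. No language misses all of $B$, so each string of $F\setminus\mathcal U_{W+1}$ lies in two languages. Hence $F$ is finite, and it contains $\mathcal U_{W+1}\setminus B$.

Thus the $X_j$ form an intersecting conflict with markers $s_i$. Every language not contained in $X_j$ has the witness $s_j$, so the witness bound $W$ holds.

Fix $\eta\in(0,1/k]$. Let $R_j$ spread mass $1-\eta$ evenly over $B\setminus\{s_j\}$ and put the rest on the other strings of $X_j\setminus F$. Choose $p$ so small that $(1-p)/|F|\ge p$. Every transversal other than $B$ meets $\mathcal U_W\setminus B\subseteq F$, so $\tau(\mathcal D_j)=(1-\eta)p$.

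If Corollary 4.2 holds with a number $\theta'$, then Theorem 5.5 forces $(1-\eta)\theta'\le\theta_{\varepsilon/k}$. Let $\eta\to0$. ∎

## 6 Discussion

Thinning describes pure privacy exactly when the learner can recognize that it does not know the answer. The correct retention probability is $\theta_{\varepsilon/h}$, which is smaller than $\theta_\varepsilon$ even for two languages. For $E\le1$, the worst-case fraction of the exponent becomes constant only when $\varepsilon$ is of order $h$.

For general rules, the worst case is asymmetric. In Theorem 5.2, the non-private learner never errs on $h-1$ of the distributions, and it relies on the absence of their markers to achieve this. A private learner must tolerate a linear number of copies of each marker, and the remaining distribution pays for all of them. Under approximate DP the tolerance need not exceed about $\log(1/\delta)/\varepsilon$ copies. This explains why the price vanishes when $\log(1/\delta)=o(n)$, the same threshold that [LHJG] found for the existence of an exponential rate.

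**Limits.** The algorithms are not computationally efficient. The answer set must be finite, and its size enters through $C_0$. The formula for $\Phi_\gamma$ is a worst case, and individual problems can be cheaper. Corollary 5.7 assumes finite pairwise intersections. For collections with infinite overlaps, we do not determine the best retention probability.

## Appendix A: Proof of Proposition 2.1

(a) Output a uniform string among the first $\lceil ne^{n^2}\rceil$ strings of the selected set. This is post-processing. If the set is good, then the string is valid, and it lies in the sample with probability at most $e^{-n^2}$.

(b) Let $F^\star$ be the union of all finite intersections of supports. It is finite because $\mathcal P$ is. Run the generator. If its output lies in $F^\star$, append that output to the sample and run it again with fresh coins, for at most $|F^\star|+1$ runs in total. At the first output $u\notin F^\star$, answer with the intersection of the supports that contain $u$. If there is no such output or no such support, answer arbitrarily.

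Suppose that every run succeeds. The outputs are then distinct, so such a $u$ occurs, and it is valid. The answer contains $u\notin F^\star$, so it is infinite. It also lies in $\operatorname{supp}(\mathcal D)$, so it is good.

Otherwise, the first failing run has input $(S,v_1,\dots,v_\ell)$ with $\ell\le|F^\star|$ and all $v_i\in F^\star\cap\operatorname{supp}(\mathcal D)$. For a fixed sequence $(v_i)$, the probability of failure on this input is at most the generator's error at size $n+\ell$, divided by $\prod_i\mathcal D(v_i)$. There are finitely many sequences and distributions, so a union bound preserves the exponent. ∎
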